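# How Many $Q$-Learners Can One Behavior Policy Stabilize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear $Q$-learning is known to stay bounded when its behavior policy is nearly greedy with respect to its own weights. Off-policy learning, however, is mostly wanted for data that are shared among learners or collected by someone else. We show that for such data the instability cannot in general be removed by any choice of behavior. For every discount factor $\gamma\in(0,1)$ and every $\delta\in(0,1)$, we construct a finite zero-reward MDP in which, along *every* trajectory, linear $Q$-learning from a Gaussian initialization diverges with probability at least $1-\delta$. We then let the behavior policy observe the weights and ask how many learners it can always keep bounded. With shared features, the answer is at least two for every $\gamma$, exactly two for $\gamma\ge0.99$, and $(16+o(1))/\gamma^2$ as $\gamma\to0$. With arbitrary features, the critical discount factor for $K$ learners is exactly $2/(1+\sqrt K)$.

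## 1. Introduction

Since the example of Baird (1995), $Q$-learning with linear function approximation has been the standard illustration of the deadly triad. Meyn (2024) changed this picture by proving that the unmodified algorithm is almost surely bounded under a nearly greedy behavior policy. Liu et al. (2025, 2026) added convergence rates and concentration bounds, the latter work by extending the Robbins-Siegmund theorem. These results suggest that the instability comes from poorly chosen behavior.

In all three works, the behavior policy serves a single learner. The main reasons to learn off-policy are different. One wants to train many value functions from one stream of experience (Sutton et al., 2011), or to learn from data gathered without reference to the learner. Can good behavior remove the instability in those settings too? For the evaluation of a fixed policy it can, since on-policy data stabilize linear TD for all features, rewards, and initializations (Tsitsiklis and Van Roy, 1997). This paper answers the question for control, with two contributions.

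**(i) Divergence on every trajectory.** For every discount factor, we construct an MDP in which each trajectory makes linear $Q$-learning diverge from all but an arbitrarily small fraction of Gaussian initializations (Theorem 5). The optimal value function is exactly representable. Whoever collects the data may know the model and use any history-dependent rule, provided they do not see the learner's initialization.

**(ii) The number of learners that can be stabilized.** When the behavior policy does see the weights, a simple optimistic rule stabilizes any two learners that share features, at every discount factor (Theorem 2). For $\gamma\ge0.99$, there are three such learners that no rule can stabilize (Theorem 4). We also find the asymptotically exact number for small $\gamma$, and the exact threshold when features are not shared (Corollary 6).

Regarding (i), the earlier divergence examples we know of, including the recent one of Mehta and Meyn (2026), fix an unfavorable behavior policy or sampling distribution. They leave open whether better data would have worked. Liu et al. (2026) suggest that a stabilizing behavior policy has to adapt to the weights, and (i) proves that this is necessary in the worst case.

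Regarding (ii), we know of no earlier stability guarantee for even two unmodified linear $Q$-learners on a common trajectory that covers all finite irreducible MDPs and all discount factors.

## 2. Background

We consider an MDP with a finite state space $\mathcal S$, a finite action space $\mathcal A$, a fixed initial state, and a discount factor $\gamma\in(0,1)$. A *trajectory* is a sequence $S_0,A_0,S_1,\dots$ from the initial state in which every transition has positive probability. A *behavior policy* is any randomized rule for choosing actions. It may use the model, the history, and all weights.

A *learner* $k\in[K]$ consists of a feature map $x^k$, a reward function $r^k$, and an initial weight $w_0^k$. Write $Q_t^k(s,a)=x^k(s,a)^\top w_t^k$ and $V_t^k(s)=\max_aQ_t^k(s,a)$. All learners process the same trajectory:
$$
w_{t+1}^k=w_t^k+\alpha_t\big(r^k(S_t,A_t)+\gamma V_t^k(S_{t+1})-Q_t^k(S_t,A_t)\big)x^k(S_t,A_t).\tag{1}
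$$
The features are *shared* if $x^1=\dots=x^K$. Initial weights are deterministic unless stated otherwise.

**Assumption LR.** The learning rates are deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and $\alpha_{t+1}/\alpha_t\to1$.

**Assumption M.** The chain induced by the uniform policy is irreducible and aperiodic, and each feature matrix has full column rank.

Assumption LR includes both schedules of Liu et al. (2026), and Assumption M is their assumption on the model. Our positive results use the following extension of the theorem of Robbins and Siegmund (1971).

**Lemma 1 (Liu et al., 2026, Section 3).** *Let $\{z_n\}$ be nonnegative and adapted. Let $T_n\in(0,1)$ be deterministic with $\sum T_n=\infty$ and $\sum T_n^2<\infty$. Suppose that for positive constants $b_1,b_2,b_3$, almost surely*
$$
\mathbb E_n[z_{n+1}]\le(1-b_1T_n)z_n+b_2T_n,\qquad |z_{n+1}-z_n|\le b_3T_n(z_n+1).
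$$
*Then $\limsup_nz_n\le b_2/b_1$ almost surely.*

The value $b_2/b_1$ is the one identified in their proof.

**Notations.** We write $\tau_t=\sum_{i<t}\alpha_i$ and $\bar r=\max_{k,s,a}|r^k(s,a)|$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_k$, and $z^+=\max(z,0)$. The expectation $\mathbb E_t$ is conditional on the history up to $S_t$. Without a superscript, $Q_t(s,a)$ and $V_t(s)$ are vectors in $\mathbb R^K$.

## 3. Stabilization by the Behavior Policy

An action that is greedy for one learner may be off-policy for all the others. The following example shows the cost of this conflict.

**Example 1 (Learners with different features).** Take one state, $K\ge2$ actions, and zero rewards. Fix $b>0$ with $\alpha_0b^2<1$. Learner $k$ starts at $w_0^k=1$ and has the scalar feature $x^k(k)=b$ and $x^k(a)=b\gamma/2$ for $a\ne k$. If $\gamma>2/(1+\sqrt K)$, then $\max_kw_t^k\to\infty$ on every trajectory.

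*Proof.* By (1), the weight of learner $A_t$ is multiplied by $1-\alpha_tb^2(1-\gamma)>0$. Every other weight is multiplied by $1+\alpha_tb^2\gamma^2/4$. Hence
$$
\sum_k\ln w_t^k=b^2\Big(\frac{K\gamma^2}{4}-\big(1-\frac\gamma2\big)^2\Big)\tau_t+O(1)\to\infty.\qquad\blacksquare
$$

We now show that this example is the worst possible, and that shared features allow more. Define a *preferred action* at time $t$ and a number $R$ as follows, breaking ties by a fixed rule.

- **Arbitrary features.** Prefer a greedy action of a learner with the largest $|V_t^k(S_t)|$. Set $R=\sqrt K$.
- **Shared features.** Prefer an action maximizing $\max_kQ_t^k(S_t,a)$. Set $R=R_K\doteq\sqrt{\lfloor(K+1)^2/4\rfloor/K}$.

The behavior policy $\mu_\epsilon$ takes the preferred action with probability $1-\epsilon$ and a uniformly random action otherwise. For $K=1$ it is the $\epsilon$-greedy policy.

**Theorem 2 (Simultaneous stability).** *Let Assumptions LR and M hold, and suppose*
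$$
\gamma<\frac2{1+R},\qquad 0<\epsilon<\frac{(2-\gamma)^2-R^2\gamma^2}{4-2\gamma}.\tag{2}
$$
*Then there is a constant $B$, independent of the rewards and initial weights, such that under $\mu_\epsilon$,*
$$
\limsup_{t\to\infty}\max_k\|w_t^k\|\le B\bar r\quad\text{a.s.}
$$

Since $R_1=R_2=1$, two learners with shared features can be stabilized at every discount factor. Their rewards may be unrelated or even opposite.

The proof needs a measure of size that the preferred action preserves. For a positive definite $K\times K$ matrix $M$, write $\langle y,z\rangle_M=y^\top Mz$ and let $|\cdot|_M$ be the associated norm. Call $\psi:\mathbb R^K\to[0,\infty)$ an *$R$-gauge* if

- **(G1)** $\psi(by)=b\psi(y)$ for $b\ge0$, and $|\psi(y)-\psi(z)|\le|y-z|_M$;
- **(G2)** $|y|_M\le R\,\psi(y)$;
- **(G3)** $\psi(Q_t(S_t,a))\ge\psi(V_t(S_t))$ whenever $a$ is the preferred action.

For arbitrary features, $M=I$ and $\psi=\|\cdot\|_\infty$ give a $\sqrt K$-gauge.

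**Lemma 3.** *For the shared-feature rule and every $R'>R_K$, there is an $R'$-gauge for some $M$.*

The proof is in Appendix A.

**Proof of Theorem 2.** The inequalities (2) are strict. After increasing $R$ slightly, we may therefore assume that an $R$-gauge $\psi$ exists.

**(1) A deterministic inequality.** For $q,y\in\mathbb R^K$, properties (G1) and (G2) give
$$
\begin{aligned}
\langle q,\gamma y-q\rangle_M&=\tfrac{\gamma^2}4|y|_M^2-|q-\tfrac\gamma2y|_M^2\\
&\le\tfrac{R^2\gamma^2}4\psi(y)^2-\big(\psi(q)-\tfrac\gamma2\psi(y)\big)^2\\
&\le c_+(\gamma)\psi(y)^2-c_-(\gamma)\psi(q)^2,
\end{aligned}
$$
where $c_+(\gamma)=(R^2-1)\gamma^2/4+\gamma/2$ and $c_-(\gamma)=1-\gamma/2$. The last step uses $2\psi(q)\psi(y)\le\psi(q)^2+\psi(y)^2$.

Condition (2) says that $c_+(\gamma)<(1-\epsilon)c_-(\gamma)$. Choose $\nu>0$ so small that this also holds at $\gamma'=\gamma/(1-\nu)$, and put $\chi=(1-\nu)c_+(\gamma')$. Applying the display with $\gamma'$ in place of $\gamma$ yields
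$$
\langle q,\gamma y-q\rangle_M\le-\nu|q|_M^2+\chi\psi(y)^2-\frac{\chi}{1-\epsilon}\psi(q)^2.\tag{3}
$$

**(2) A potential.** Let $W_t=(w_t^1,\dots,w_t^K)$, with the norm $\|W\|_M^2=\sum_{k,l}M_{kl}(w^k)^\top w^l$. For arbitrary features only the diagonal terms occur. Put
$$
G_t=\|W_t\|_M^2+\bar r^2,\qquad q_t=Q_t(S_t,A_t),\qquad m_t=\psi(V_t(S_t)).
$$
Below, all constants and all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and independent of the rewards and initial weights.

By (1), $\|W_{t+1}-W_t\|_M=O(\alpha_t)\sqrt{G_t}$. Either $M=I$ or the features are shared, so
$$
\|W_{t+1}\|_M^2=\|W_t\|_M^2+2\alpha_t\langle q_t,\,r_t+\gamma V_t(S_{t+1})-q_t\rangle_M+O(\alpha_t^2)G_t,
$$
where $r_t$ is the vector of rewards. We also have
$$
2\langle q_t,r_t\rangle_M\le\nu|q_t|_M^2+|r_t|_M^2/\nu,\qquad \mathbb E_t[\psi(q_t)^2]\ge(1-\epsilon)m_t^2,
$$
$$
\alpha_t\psi(V_t(S_{t+1}))^2=\alpha_{t+1}m_{t+1}^2+o(\alpha_t)G_t.
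$$
The second relation follows from (G3), and the third from (G1) and $\alpha_{t+1}/\alpha_t\to1$.

Define $U_t=\|W_t\|_M^2-2\chi\alpha_tm_t^2$. Combining these relations with (3) gives
$$
\mathbb E_t[U_{t+1}]\le U_t-\nu\alpha_t\mathbb E_t|q_t|_M^2+O(\alpha_t)\bar r^2+o(\alpha_t)G_t.\tag{4}
$$
For all large $t$, we have $\frac12\|W_t\|_M^2\le U_t\le\|W_t\|_M^2$.

**(3) Exploration.** Let $N=|\mathcal S|$. Every action always has probability at least $\epsilon/|\mathcal A|$. By irreducibility, there is $p_*>0$ such that, given the history up to $S_t$, each pair $(s,a)$ is visited during $[t,t+N)$ with probability at least $p_*$. In that period the weights move by $O(\alpha_t)\sqrt{G_t}$. Hence
$$
\sum_{i=t}^{t+N-1}\mathbb E_t|q_i|_M^2\ge p_*\sum_{s,a}|Q_t(s,a)|_M^2-O(\alpha_t)G_t\ge c_1\|W_t\|_M^2-O(\alpha_t)G_t,
$$
where $c_1>0$ by full column rank.

Summing (4) over the period, we obtain $c_2,C_2>0$ and $t_0$ such that for all $t\ge t_0$,
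$$
\mathbb E_t[U_{t+N}]\le(1-c_2\alpha_t)U_t+C_2\bar r^2\alpha_t,\qquad|U_{t+N}-U_t|=O(\alpha_t)(U_t+\bar r^2).
$$
For $t_0$ large enough, Lemma 1 applies to $z_n=U_{t_0+nN}$ and $T_n=\alpha_{t_0+nN}$, with any $b_2>C_2\bar r^2$. It gives $\limsup_nz_n\le C_2\bar r^2/c_2$ almost surely. The bound on the movement within a period extends the conclusion to all $t$. $\blacksquare$

## 4. Divergence on Every Trajectory

Example 1 is easy because each learner has its own features. With shared features and zero rewards, the learners are solutions of one recursion. The behavior policy can then try to drive them together and stabilize them as one. The next theorem shows that an MDP can prevent this. Define
$$
\rho=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}=\frac{\gamma^2}{\big(1+\sqrt{1-\gamma^2}\big)^2}.
$$

**Theorem 4 (Limits of simultaneous stability).** *Let Assumption LR hold, and suppose that either*

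- *(a) $\gamma\in(0,1)$, $n=\lfloor4/\rho\rfloor$, and $K>n$; or*
- *(b) $\gamma>4\sqrt3/7\approx0.9897$, $n=2$, and $K=3$.*

*Then there are a finite deterministic MDP and $K$ learners with shared features, satisfying Assumption M, and a constant $c>0$ with the following property. On every trajectory and for all large $t$, at least $K-n$ learners satisfy*
$$
\|w_t^k\|\ge\exp(c\tau_t).
$$
*In particular, at most $n$ learners stay bounded. The learners can be chosen with zero rewards, differing only in their initial weights. They can also be chosen with zero initial weights, differing only in their rewards.*

In case (a), $n$ does not depend on $K$. This lets us pass from finitely many initial weights to a random one.

**Theorem 5 (No trajectory is safe).** *Let Assumption LR hold and let $\gamma,\delta\in(0,1)$. There are a finite deterministic MDP with zero rewards and a feature map, satisfying Assumption M, and a constant $c>0$ with the following property. For every fixed trajectory, the iterates (1) with $w_0\sim\mathcal N(0,I)$ satisfy*
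$$
\Pr\big(\|w_t\|\ge\exp(c\tau_t)\big)\ge1-\delta\quad\text{for all large }t.
$$
*In particular, $\Pr(\sup_t\|w_t\|=\infty)\ge1-\delta$.*

**Proof idea of Theorems 4 and 5.** The weight is a pair $w=(u,v)\in\mathbb R^K\times\mathbb R^K$, and the MDP cycles through two components.

The *amplifier* acts on $u$. Near the axis $e_k$, the coordinate $u_k$ grows unless the behavior policy spends enough of its decisions on direction $k$. In case (a) the required share is about $\rho/4$, so at most $4/\rho$ directions can be held down.

The *keeper* weakly reinforces the largest coordinate of $u+v$, and to first order no choice of actions alters its effect. It creates $K$ cones that are invariant along every trajectory, so learners in different cones cannot be merged. Run alone at the start, it also moves almost all of the Gaussian mass into these cones and their negatives, with an equal share for each $k$. The complete proofs are in Appendix B.

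## 5. Applications in Reinforcement Learning

**Learning many value functions from one stream.** Fix learning rates satisfying Assumption LR. Let $K_{\rm all}(\gamma)$ be the largest $K$ such that, for every MDP and every $K$ learners satisfying Assumption M, some behavior policy keeps all of them bounded almost surely. Define $K_{\rm sh}(\gamma)$ in the same way for shared features.

**Corollary 6 (Capacity of a behavior policy).**

1. *$K_{\rm all}(\gamma)=\lfloor(2/\gamma-1)^2\rfloor$ whenever $(2/\gamma-1)^2$ is not an integer.*
2. *$K_{\rm sh}(\gamma)\ge2$ for all $\gamma$, with equality for $\gamma>4\sqrt3/7$.*
3. *For all $\gamma$,*
$$
\frac{(1+\sqrt{1-\gamma})^4}{\gamma^2}-1\le K_{\rm sh}(\gamma)\le\frac{4\big(1+\sqrt{1-\gamma^2}\big)^2}{\gamma^2}.
$$
*Hence $\gamma^2K_{\rm sh}(\gamma)\to16$ as $\gamma\to0$.*

*Proof.* A counterexample remains one when learners are duplicated. Part 1 then follows from Theorem 2 and Example 1, and part 2 from $R_2=1$ and Theorem 4(b). The upper bound in part 3 is Theorem 4(a).

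For the lower bound, note that $R_K\le(K+1)/(2\sqrt K)$. So Theorem 2 applies whenever $\gamma<4\sqrt K/(1+\sqrt K)^2$. For $K\ge1$, this is equivalent to $\sqrt K<(1+\sqrt{1-\gamma})^2/\gamma$. $\blacksquare$

**Learning from another agent.** In the tandem experiment of Ostrovski et al. (2021), an active agent collects data and an independently initialized passive copy trains on the same data. In the MDP of Theorem 5 the optimal weight is $0$, and the two agents separate as follows.

**Corollary 7 (Tandem learning).** *In the MDP of Theorem 5, run two learners with independent $\mathcal N(0,I)$ initializations. Let $0<\epsilon<2(1-\gamma)/(2-\gamma)$.*

1. *If the behavior is $\epsilon$-greedy for learner 1, then $w_t^1\to0$ almost surely, while learner 2 is unbounded with probability at least $1-\delta$.*
2. *If the behavior is the shared-feature policy $\mu_\epsilon$ for the pair, then both learners converge to $0$ almost surely.*

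*Proof.* The convergence claims follow from Theorem 2 with $R=1$ and $\bar r=0$, conditionally on the initial weights. In part 1 the trajectory is independent of $w_0^2$, so Theorem 5 applies conditionally on the trajectory. $\blacksquare$

Table 1 compares these results with earlier ones.

| | Learners | Behavior | Conclusion |
|---|---|---|---|
| Baird (1995); Mehta and Meyn (2026) | one | a particular fixed policy | can diverge |
| Meyn (2024); Liu et al. (2025, 2026) | one | tamed Gibbs | bounded |
| Theorem 5 | one, Gaussian start | **every** rule independent of $w_0$ | can diverge |
| Theorem 2 | two, shared features | $\mu_\epsilon$ | bounded |
| Theorem 4(b) | three, shared features | **every** rule | can diverge |

*Table 1: Stability results for unmodified linear $Q$-learning.*

## 6. Related Work

**Stability through behavior.** The closest works are Meyn (2024) and Liu et al. (2025, 2026). The idea that nearly greedy behavior gives the squared norm of the weights a negative drift is due to Meyn (2024), and Theorem 2 builds on it. Summing temporal difference terms along a path appears in Schapire and Warmuth (1996). Adding a correction of order $\alpha_t$ to a Lyapunov function is also standard (Kushner and Yin, 2003). The new ingredient in Theorem 2 is the gauge, which lets one action control several learners.

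The shared-feature rule itself is generalized policy improvement (Barreto et al., 2017) applied to the current estimates. That rule was introduced for transfer between tasks.

**Fixed sampling distributions.** Melo et al. (2008) and Chen et al. (2022) give sufficient conditions for convergence under a fixed behavior policy. Theorem 5 shows that a stabilizing fixed policy need not exist. For policy evaluation, Kolter (2011) restores stability by changing the sampling distribution. Zanette (2021) proves that batch learning can need exponentially many samples even with the best design. His obstruction is statistical, whereas ours concerns the recursion (1) and persists with infinitely many noiseless samples.

**Passive learning.** Fujimoto et al. (2019) and Ostrovski et al. (2021) observed that deep agents learn poorly from data that suffice for an identical active agent. Corollary 7 proves a separation of this kind with linear features. We do not claim that the same mechanism causes their observations.

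## 7. Conclusion

A behavior policy can stabilize linear $Q$-learning, but in the worst case only for learners whose weights it follows, and only for a few of them. At $\gamma=0.99$ that number is one for arbitrary features and two for shared features. A guarantee for more learners, or for passive ones, requires a change to the algorithm or an assumption on the problem.

Several questions remain open. For three learners with shared features, our bounds leave a gap between $4\sqrt3-6\approx0.928$ and $4\sqrt3/7$. The MDP of Theorem 5 has exponentially many states in $1/(\gamma^2\delta)$ and depends on the learning rates. Our lower bounds also concern updates made once per transition and in order, so they do not cover replay or reweighting.

## Appendix A. Proof of Section 3

### A.1 Proof of Lemma 3

For $y\in\mathbb R^K$, let $\bar y$ be the mean of its entries and $Py=y-\bar y\mathbf 1$. Define
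$$
\psi_0(y)=\max\{l^\top y:\ \|l\|\le1,\ \mathbf 1^\top l=0,\ l\text{ has at most one positive entry}\}.
$$
This function is nonnegative and positively homogeneous, and $|\psi_0(y)-\psi_0(z)|\le\|P(y-z)\|$.

**Claim 1.** *If $q\le y$ entrywise and $\max q=\max y$, then $\psi_0(q)\ge\psi_0(y)$.*

Choose $k$ with $q_k=\max q$. Then $q_k=y_k=\max y$. Let $l$ attain $\psi_0(y)$; we may assume $l\ne0$. Swapping its positive entry with its $k$-th entry does not decrease $l^\top y$. After the swap, $l_j\le0$ for all $j\ne k$, so $l^\top q\ge l^\top y$.

**Claim 2.** *$\|Py\|\le R_K\psi_0(y)$.*

We may assume that $y$ is not constant. Both sides are unchanged when a constant is added to $y$. By the intermediate value theorem, we may therefore assume
$$
H\doteq\max y=\sum_j(-y_j)^+>0.
$$
Put $Y^2=H^2+\sum_j((-y_j)^+)^2$. Let $l$ agree with $y/Y$ at one maximal entry and at all negative entries, and vanish elsewhere. This $l$ is admissible, so $\psi_0(y)\ge Y$.

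The remaining entries of $y$ lie in $[0,H]$. Since $\|Py\|^2$ is convex, each of them can be moved to $0$ or to $H$ without decreasing it, and this leaves $Y$ unchanged. The resulting vector has some number $i<K$ of entries equal to $H$. Its other $K-i$ entries are nonpositive and sum to $-H$. Therefore
$$
\|Py\|^2\le Y^2+(i-1)H^2-\frac{(i-1)^2H^2}{K}=Y^2+\frac{(i-1)(K-i+1)}{K}H^2.
$$
By Cauchy-Schwarz, $Y^2\ge H^2(K-i+1)/(K-i)$. Hence
$$
\|Py\|^2\le\Big(1+\frac{(i-1)(K-i)}K\Big)Y^2=\frac{i(K+1-i)}{K}Y^2\le R_K^2\psi_0(y)^2.
$$

**The gauge.** For $\omega>0$, define
$$
|y|_M^2=\|Py\|^2+\omega^2\bar y^2,\qquad\psi(y)=\frac{\sqrt{\psi_0(y)^2+\omega^2(\max y)^2}}{1+\omega}.
$$
Property (G1) follows from $|\max y-\max z|\le|\bar y-\bar z|+\|P(y-z)\|$ and the triangle inequality in $\mathbb R^2$. Similarly, $|\bar y|\le|\max y|+\|Py\|$, Claim 2, and $R_K\ge1$ give
$$
|y|_M\le(1+\omega)\sqrt{\|Py\|^2+\omega^2(\max y)^2}\le(1+\omega)^2R_K\,\psi(y).
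$$
For small $\omega$, this is (G2) with constant $R'$. Finally, for the preferred action $a$, the vectors $q=Q_t(S_t,a)$ and $y=V_t(S_t)$ satisfy the hypotheses of Claim 1. This gives (G3). $\blacksquare$

## Appendix B. Proof of Section 4

Weights are $w=(u,v)\in\mathbb R^K\times\mathbb R^K$. Put $\lambda=\sqrt\rho$, so that $\gamma=2\lambda/(1+\rho)$.

### B.1 Segments

A state *has feature $z$* if all of its actions have feature $z$. It is *blank* if $z=0$. Surplus actions duplicate existing ones, so all states have the same action set.

A *segment* is an acyclic deterministic piece of MDP leading from one blank state to another. Its *increment* along a path is the map
$$
w\mapsto\sum_{(s,a,s')\text{ on the path}}\big(\gamma\max_{a'}x(s',a')^\top w-x(s,a)^\top w\big)x(s,a).
$$
Concatenating segments adds their increments. Multiplying all features by $\sqrt b$ multiplies the increment by $b$.

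A state with feature $z$ between two blank states has increment $-zz^\top w$. Hence every positive semidefinite matrix $B$ has a *damper*, that is, a segment with increment $-Bw$.

**Lemma 8.** *Let $\phi\in\mathbb R^{2K}$, let $Z\subset\mathbb R^{2K}$ be finite, and let $C>\|\phi\|^2+\max_{z\in Z}\|z\|^2/\gamma^2$. There is a segment whose features span $\mathbb R^{2K}$ and whose increment along every path is*
$$
\phi\max_{z\in Z}z^\top w-Cw.
$$

*Proof.* A state with feature $\phi$ leads to a state whose actions have features $z/\gamma$ for $z\in Z$. Action $z$ leads to a damper for the positive definite matrix $CI-\phi\phi^\top-zz^\top/\gamma^2$. All branches then merge. The three contributions add up to the stated increment, and the features of each damper span $\mathbb R^{2K}$. $\blacksquare$

For an integer $L\ge1$, put
$$
\sigma=\frac{2\rho}{1+\rho^L},\qquad\rho_L=\sigma-\rho.
$$
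Then $\sigma<2\rho<2$, and $\rho_L\uparrow\rho$ as $L\to\infty$.

**Lemma 9.** *Let $\phi\in\mathbb R^K$ and let $Z\subset\mathbb R^K$ be finite. There is a segment with a single decision $z\in Z$ whose increment has zero $v$-component and $u$-component*
$$
\sigma\phi\max_{z'\in Z}z'^\top u-\rho\,\phi\phi^\top u-zz^\top u.
$$

*Proof.* All features have zero $v$-component. The path first visits states with features $\lambda^L\phi,\dots,\lambda\phi$. It then reaches a state whose actions have the features in $Z$. After action $z$, it visits states with features $\lambda z,\dots,\lambda^{L-1}z$ and ends in a blank state.

The maximum appears with coefficient $\gamma\lambda\phi=\frac{2\rho}{1+\rho}\phi$. The coefficients of $\phi\phi^\top u$ and $zz^\top u$ are, respectively,
$$
\frac{1-\rho}{1+\rho}\sum_{i=2}^L\rho^i-\rho=-\rho\,\frac{1+\rho^L}{1+\rho},\qquad
-\frac{1-\rho}{1+\rho}\sum_{i=0}^{L-2}\rho^i-\rho^{L-1}=-\frac{1+\rho^L}{1+\rho}.
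$$
Rescaling the increment by $(1+\rho)/(1+\rho^L)$ proves the claim. $\blacksquare$

### B.2 The Amplifier and the Keeper

**The amplifier in case (a).** For each $\xi\in\{\pm1\}^K$, apply Lemma 9 with $\phi=\xi/2$ and $Z=\{0,\xi_1e_1,\dots,\xi_Ke_K\}$. Scale each increment by $2^{-K}$ and concatenate the segments. Let $f_j$ be the fraction of the $2^K$ decisions in which $\xi_je_j$ is chosen, so that $\sum_jf_j\le1$. With $\xi$ uniform, the increment is $(g(u),0)$, where
$$
g(u)_j=\frac\sigma2\,\mathbb E_\xi\Big[\xi_j\max_i(\xi_iu_i)^+\Big]-\Big(\frac\rho4+f_j\Big)u_j.\tag{5}
$$
This map is odd. Set $D_j(g)=\rho_L/4-f_j$ and $\Delta=\rho_L/4-1/(n+1)$. Since $n+1>4/\rho$, we can fix $L$ with $\Delta>0$.

**The amplifier in case (b).** The condition $\gamma>4\sqrt3/7$ means $\rho>3/4$. Fix $L$ with $\Delta\doteq\rho_L-3/4>0$. For each of the three pairs $\{i,j\}$, apply Lemma 9 with
$$
\phi=e_i+e_j,\qquad Z=\{e_i+e_j/2,\ e_j+e_i/2\}.
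$$
Concatenate these segments and append a damper for $(\rho_L-\frac12)\mathbf 1\mathbf 1^\top$ acting on $u$.

Let $\nu_j$ be the number of chosen vectors whose $j$-th entry is $1$, so that $\sum_j\nu_j=3$. For each pair, $\max_{z\in Z}z^\top u=\phi^\top u-\frac12\min(u_i,u_j)$. Summing over the pairs gives
$$
\sum\phi\phi^\top=I+\mathbf 1\mathbf 1^\top,\qquad\sum zz^\top=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac34\operatorname{diag}(\nu).
$$
The increment is therefore $(g(u),0)$, where
$$
g(u)_j=D_j(g)\,u_j-\frac\sigma2\sum_{i\ne j}\min(u_i,u_j),\qquad D_j(g)=\rho_L-\tfrac34\nu_j.\tag{6}
$$

In both cases, every path through the amplifier satisfies $|D_j(g)|\le2$ and
$$
\frac1{n+1}\sum_{k\in J}D_k(g)\ge\Delta\qquad\text{for all }J\subset[K]\text{ with }|J|=n+1.\tag{7}
$$
To describe rounds without an amplifier, we also allow $g=0$ with $D_j(0)=0$. Inequality (7) is not claimed for this $g$.

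Define the seminorm
$$
N_k(u)=\max_{j\ne k}u_j^++\max_{j\ne k}(-u_j)^+.
$$
It satisfies $\max_{j\ne k}|u_j|\le N_k(u)\le2\|u\|_\infty$. It does not increase when entries are multiplied by numbers in $[0,1]$.

**Lemma 10.** *If $u_k\ge N_k(u)$ and $0\le h\le1/6$, then every $g$ above satisfies*
$$
|g(u)_k-D_k(g)u_k|\le2N_k(u),\qquad N_k(u+hg(u))\le N_k(u).
$$

*Proof.* The case $g=0$ is trivial.

**Case (a).** We have $g(u_ke_k)_k=D_k(g)u_k$. Replacing $u_ke_k$ by $u$ changes the maximum in (5) by at most $N_k(u)$. This proves the first bound.

For $j\ne k$, condition on the signs other than $\xi_j$ and put $m=\max_{i\ne j}(\xi_iu_i)^+$. The expectation in (5) becomes $\frac12(\max(u_j,m)-\max(-u_j,m))$. This equals $u_j$ times a number in $[0,\frac12]$. It vanishes when $\xi_k=1$, because then $m\ge|u_j|$. The full expectation is thus $u_j$ times a number in $[0,\frac14]$. Since $\sigma/8\le\rho/4$, we get $g(u)_j=-d_ju_j$ with $d_j\in[0,2]$. This proves the second bound.

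**Case (b).** Let $i,j$ be the indices other than $k$. By (6), $g(u)_k-D_k(g)u_k=-\frac\sigma2(u_i+u_j)$, which gives the first bound.

Put $m=\min(u_i,u_j)$. Then $g(u)_j=-d_ju_j-\frac\sigma2m$ with $d_j=\frac\sigma2-D_j(g)\in[0,3]$, and likewise for $i$. On these two coordinates, $u+hg(u)$ is the average of
$$
\big((1-2hd_i)u_i,\ (1-2hd_j)u_j\big)\quad\text{and}\quad(u_i-h\sigma m,\ u_j-h\sigma m).
$$
The first vector has seminorm at most $N_k(u)$. If $m\ge0$, the entries of the second lie in $[0,\max(u_i,u_j)]$, so the same holds for it. If $m<0$, its seminorm is
$$
\big(\max(u_i,u_j)+h\sigma|m|\big)^++(1-h\sigma)|m|\le N_k(u).
$$
The second bound follows by convexity. $\blacksquare$

**The keeper.** Define $\Lambda:\mathbb R^K\to\mathbb R^K$ by
$$
\Lambda(y)_j=\max\Big(y_j,\max_{i\ne j}|y_i|\Big)-\max\Big(-y_j,\max_{i\ne j}|y_i|\Big)=\operatorname{sign}(y_j)\Big(|y_j|-\max_{i\ne j}|y_i|\Big)^+.
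$$
This map is odd, Lipschitz, and positively homogeneous. At most one entry of $\Lambda(y)$ is nonzero.

For each $j\in[K]$ and each sign $\varsigma$, apply Lemma 8 with
$$
\phi=\varsigma(e_j,e_j),\qquad Z=\{\phi\}\cup\{\pm(e_i,e_i):i\ne j\},\qquad C=5/\gamma^2.
$$
Concatenate these $2K$ segments and scale the increment by $\eta=\gamma^2\Delta/(40K)<1$. Along every path, the increment is
$$
\eta\big(\Lambda(u+v),\Lambda(u+v)\big)-\kappa w,\qquad\kappa\doteq\Delta/4.
$$

A *short round* is a copy of the keeper. A *full round* is a keeper followed by an amplifier. The increment of a round is $F_g(w)-\kappa w$, where
$$
F_g(w)=\big(g(u)+\eta\Lambda(u+v),\ \eta\Lambda(u+v)\big),
$$
and $g=0$ in a short round.

### B.3 Invariant Cones

Put $\beta=\eta/20$, $\zeta=\beta\eta/16$, and $N_k(w)=\max(N_k(u),N_k(v))$. Define
$$
\mathcal C_k=\{w:\ u_k\ge\beta v_k,\ \ v_k\ge\beta u_k,\ \ N_k(w)\le\zeta v_k\}.
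$$
This is a convex cone on which $u_k,v_k\ge0$. The point $(e_k,e_k)$ lies in its interior.

**Lemma 11.** *Let $w\in\mathcal C_k$, $0\le h\le1/6$, and $\|b\|_\infty\le\frac14\beta\zeta\eta\|w\|_\infty$. Then $w'=w+h(F_g(w)+b)$ lies in $\mathcal C_k$, and $u_k'\ge(1+hD_k(g))u_k$.*

*Proof.* Let $m=\min(u_k,v_k)$. The definition of $\mathcal C_k$ gives $N_k(w)\le\eta m/16$ and $\|w\|_\infty\le m/\beta$. Hence $\|b\|_\infty\le\zeta\eta m/4$.

The vector $\Lambda(u+v)$ is a multiple of $e_k$, and its $k$-th entry is within $2N_k(w)$ of $u_k+v_k$. By Lemma 10,
$$
u_k'=u_k+h\big(D_k(g)u_k+\eta(u_k+v_k)+b_u\big),\qquad v_k'=v_k+h\big(\eta(u_k+v_k)+b_v\big),
$$
where $|b_u|,|b_v|\le4N_k(w)+\|b\|_\infty\le\eta m/2$. This gives the claimed bound on $u_k'$, and also $v_k'\ge(1+h\eta/2)v_k$. By Lemma 10 again,
$$
N_k(w')\le N_k(w)+2h\|b\|_\infty\le\zeta v_k(1+h\eta/2)\le\zeta v_k'.
$$

It remains to check the two ratio constraints. Let $(X,Y)$ be $(u_k,v_k)$ or $(v_k,u_k)$. In both cases
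$$
X'\ge X+h(\eta Y/2-2X),\qquad Y'\le Y+4h(X+Y).
$$
Using $X\ge\beta Y$ and $1-2h-4h\beta\ge0$, we obtain
$$
X'-\beta Y'\ge(1-2h-4h\beta)X+(h\eta/2-\beta-4h\beta)Y\ge hY(\eta/2-10\beta)=0.\qquad\blacksquare
$$

### B.4 Proof of Theorem 4

**The MDP.** Form a loop of $n_{\rm b}$ blank states, then $n_{\rm r}\ge1$ short rounds, then $n_{\rm r}$ full rounds. The initial state is the first blank state. One of its actions takes a detour through one extra blank state.

Every state lies on the loop, and there are cycles whose lengths differ by one. The features span $\mathbb R^{2K}$ by Lemma 8. Thus Assumption M holds.

**The learners.** We index the two versions of the theorem by $\iota\in\{0,1\}$.

- If $\iota=0$, all rewards vanish and $w_0^k=(e_k,e_k)$.
- If $\iota=1$, then $w_0^k=0$. In each keeper, learner $k$ receives the reward $1/\sqrt\eta$ at the first nonblank state of the segment $(j,\varsigma)=(k,+1)$. Its other rewards are zero. This adds $(e_k,e_k)$ to the increment of every round.

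**One round.** Let $\ell$ bound the number of transitions in a round. It does not depend on $n_{\rm b}$ or $n_{\rm r}$. By Assumption LR,
$$
\vartheta\doteq\sup_{t\ge n_{\rm b}}\big(\alpha_t+1-\alpha_{t+\ell}/\alpha_t\big)\to0\quad\text{as }n_{\rm b}\to\infty.
$$

Fix a trajectory. Let $t_m$ be the time at which round $m\ge0$ starts, let $h_m=\alpha_{t_m}$, and let $g_m$ be the map $g$ determined by the actions in that round. These quantities are the same for all learners. For learner $k$, write $\hat w_m=(\hat u_m,\hat v_m)=w^k_{t_m}$.

Each update direction in (1) is Lipschitz in $w$, and updates from blank states vanish. Hence, for $\vartheta\le1$,
$$
\|w_t^k-\hat w_m\|_\infty\le C\vartheta(\|\hat w_m\|_\infty+\iota)\qquad(t_m\le t\le t_{m+1}).\tag{8}
$$
Within round $m$ we also have $\alpha_t/h_m\in[1-\vartheta,1]$. Summing (1) over the round therefore gives
$$
\hat w_{m+1}=\hat w_m+h_m\big(F_{g_m}(\hat w_m)-\kappa\hat w_m+\iota(e_k,e_k)+b_m\big),\qquad\|b_m\|_\infty\le C\vartheta(\|\hat w_m\|_\infty+\iota).\tag{9}
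$$
Here $C$ is independent of $n_{\rm b}$, $n_{\rm r}$, and the trajectory.

Split $b_m=b'+b''$ with $\|b'\|_\infty\le C\vartheta\|\hat w_m\|_\infty$ and $\|b''\|_\infty\le C\vartheta\iota$. With $h'=h_m/(1-\kappa h_m)$, equation (9) reads
$$
\hat w_{m+1}=(1-\kappa h_m)\big[\hat w_m+h'(F_{g_m}(\hat w_m)+b')\big]+h_m\big[\iota(e_k,e_k)+b''\big].
$$
Take $n_{\rm b}$ so large that $h'\le1/6$, that $C\vartheta\le\beta\zeta\eta/4$, and that $\mathcal C_k$ contains the sup-norm ball of radius $C\vartheta$ around $(e_k,e_k)$. If $\hat w_m\in\mathcal C_k$, then both brackets lie in $\mathcal C_k$, the first by Lemma 11. We conclude that
$$
\hat w_m\in\mathcal C_k\ \Longrightarrow\ \hat w_{m+1}\in\mathcal C_k\ \text{ and }\ \hat u_{m+1,k}\ge\big(1+h_m(D_k(g_m)-\kappa)\big)\hat u_{m,k}.
$$

Define $\Gamma_k(m)=\sum_{i<m}h_i(D_k(g_i)-\kappa)$. Recall that $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus, if $\hat w_{m_0}\in\mathcal C_k$, then for all $m\ge m_0$,
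$$
\|\hat w_m\|_\infty\ge\hat u_{m_0,k}\exp\Big(\Gamma_k(m)-\Gamma_k(m_0)-9\sum_t\alpha_t^2\Big).\tag{10}
$$

**Counting.** Let $H_m$ and $H_m'$ be the sums of $h_i$ over the full and the short rounds $i<m$, respectively. Each short round after the first $n_{\rm r}$ can be matched with the full round $n_{\rm r}$ places earlier. As $h_i$ is nonincreasing, $H_m'\le H_m+O(1)$. Moreover $t_{i+1}-t_i\le\ell'\doteq\ell+n_{\rm b}+1$, so $\tau_{t_{m+1}}\le2\ell'H_m+O(1)$.

By (7), every set $J$ of $n+1$ indices satisfies
$$
\frac1{n+1}\sum_{k\in J}\Gamma_k(m)\ge\Delta H_m-\kappa(H_m+H_m')\ge\frac\Delta2H_m-O(1)\ge\frac{\Delta}{4\ell'}\tau_{t_{m+1}}-O(1).
$$
Put $c=\Delta/(12\ell')$. It follows that for all large $m$,
$$
\#\{k:\ \Gamma_k(m)<2c\,\tau_{t_{m+1}}\}\le n.\tag{11}
$$

In both versions, learner $k$ has $\hat w_1\in\mathcal C_k$ and $\hat u_{1,k}>0$. Consider a large $m$ and an index $k$ outside the exceptional set in (11). By (8) and (10),
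$$
\|w_t^k\|\ge\tfrac12\|\hat w_m\|_\infty-1\ge\exp(c\tau_t)\qquad(t_m\le t\le t_{m+1}).\qquad\blacksquare
$$

### B.5 Proof of Theorem 5

Use the MDP of case (a) with $K\ge2n/\delta$ and zero rewards. Estimates (8) and (9) hold with $\iota=0$ for every initial weight. We choose $n_{\rm b}$ and $n_{\rm r}$ so that the first short rounds move most initial weights into a cone.

For $\theta>0$, let
$$
E_k=\{w:\ |\Lambda(u+v)_k|\ge\theta,\ \|w\|_\infty\le1/\theta\}.
$$
These sets are disjoint and have equal Gaussian measure, so each has measure at most $1/K$. Since $\Lambda(u+v)\ne0$ almost surely, we can fix $\theta$ so that their union has measure at least $1-\delta/2$.

In case (a), every $F_g$ is odd. The negative of a sequence satisfying (9) with $\iota=0$ therefore also satisfies (9). So it suffices to treat $w_0\in E_k$ with $\Lambda(u_0+v_0)_k>0$.

**Entering a cone.** The solution of $\dot w=F_0(w)-\kappa w$ from such a $w_0$ is
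$$
w(T)=e^{-\kappa T}\Big(w_0+\frac{e^{2\eta T}-1}{2}\,\Lambda(u_0+v_0)_k\,(e_k,e_k)\Big).
$$
Indeed, without the term $-\kappa w$, only $u_k$ and $v_k$ change, and $\Lambda(u+v)_k$ grows exponentially at rate $2\eta$. By positive homogeneity, that term contributes the factor $e^{-\kappa T}$.

Choose $b\in(0,1/4]$ such that $\mathcal C_k$ contains the sup-norm ball of radius $2b$ around $(e_k,e_k)$. The formula shows that there are $T_0,a_0>0$, uniform over $k$ and $w_0$, such that for every $T\in[T_0,T_0+1]$,
$$
w(T)=a\big((e_k,e_k)+d\big)\quad\text{for some }a\ge a_0\text{ and }\|d\|_\infty\le b.
$$

During the first $n_{\rm r}$ rounds, (9) is an Euler scheme for this globally Lipschitz ODE. Its steps are at most $\vartheta$, and its vector field is perturbed by at most $C\vartheta\|\hat w_m\|_\infty$. By the discrete Gronwall inequality, its error up to time $T_0+1$ is at most $C'\vartheta$. The constant $C'$ does not depend on $n_{\rm b}$, $n_{\rm r}$, the trajectory, or $w_0\in\bigcup_kE_k$.

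Increase $n_{\rm b}$ until $C'\vartheta\le ba_0$. Then choose $n_{\rm r}$ with
$$
\sum_{i<n_{\rm r}}\alpha_{n_{\rm b}+1+i\ell}\ge T_0,
$$
which is possible because the learning rates are nonincreasing and not summable. On every trajectory, the first index $m_0$ with $\sum_{i<m_0}h_i\ge T_0$ then satisfies $m_0\le n_{\rm r}$, and this sum is at most $T_0+1$. Hence $\hat w_{m_0}\in\mathcal C_k$ and $\hat u_{m_0,k}\ge a_0/2$.

**Divergence.** Fix a trajectory. The index $m_0$ and the sums $\Gamma_k$ do not depend on $w_0$. Let $m$ be large and $t_m\le t\le t_{m+1}$. By (8), (10), and (11), the bound $\|w_t\|\ge\exp(c\tau_t)$ holds for every $w_0\in E_k$, for all but at most $n$ values of $k$. Therefore
$$
\Pr\big(\|w_t\|\ge\exp(c\tau_t)\big)\ge1-\frac\delta2-\frac nK\ge1-\delta.
$$
By the reverse Fatou lemma, these events occur infinitely often with probability at least $1-\delta$. Since $\tau_t\to\infty$, this proves the last assertion. $\blacksquare$
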